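\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{{\huge An elementary proof of the convergence of discrete averaged controls for the wave equation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: We consider a wave equation in a smooth bounded domain, with a velocity that depends on an unknown parameter and stays between two positive constants. Abdelli and Castro proved that, under an averaged observability inequality, the averaged boundary controls computed from the first $N$ eigenfunctions of the Laplacian converge in $L^2$ to the continuous one. We give a short proof of this theorem. Following a classical principle for moment problems, we observe that the discrete controls have orthogonal increments, so that their convergence reduces to that of a bounded monotone sequence of numbers. The continuous minimizer is obtained as a limit, with no need for an infinite dimensional existence theorem or a Galerkin error estimate. Without observability, the controls still converge for all data that admit an averaged control of finite weighted $L^2$-norm.}

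\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$ be a bounded domain with smooth boundary $\Gamma$, let $\Gamma_0\subset\Gamma$ be open and nonempty, and let $T>0$. We study the family of controlled wave equations
\begin{equation}\label{eq.wave}
\left\{
\begin{array}{ll}
u_{tt}-a(\sigma)\Delta u=0 & \mbox{in } \Omega\times(0,T),\\
u=f\chi_{\Gamma_0} & \mbox{on } \Gamma\times(0,T),\\
(u,u_t)(0)=U^0 & \mbox{in } \Omega.
\end{array}
\right.
\end{equation}
The parameter $\sigma$ ranges over a bounded interval $\Upsilon$, and $a$ is measurable with $0<a_m\le a(\sigma)\le a_M<\infty$. Neither $f$ nor $U^0$ depends on $\sigma$. We write $\Sigma_0=\Gamma_0\times(0,T)$ and $W=L^2(\Omega)\times H^{-1}(\Omega)$.

For $U^0\in W$ and $f\in L^2(\Sigma_0)$, system (\ref{eq.wave}) has a unique solution by transposition $U=(u,u_t)\in C([0,T];W)$, and
\begin{equation}\label{eq.wp}
\max_{0\le t\le T}\|U(t;\sigma)\|_W\le C\left(\|U^0\|_W+\|f\|_{L^2(\Sigma_0)}\right).
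\end{equation}
This is the standard well-posedness theorem \cite{LLT,Li}. It is usually stated for $a=1$, and the change of time $s=\sqrt{a(\sigma)}\,t$ gives it with $C$ independent of $\sigma$. It is the only result on the wave equation that we quote.

Given also a target $U_T\in W$, we call $f$ a \textbf{control in average} if
\begin{equation}\label{eq.goal}
\int_\Upsilon U(T;\sigma)\,d\sigma=U_T .
\end{equation}
This notion is due to E. Zuazua \cite{Zu}. It was developed for evolution equations in \cite{LuZ}, and for waves in \cite{LaZ,LoZ}.

M. Abdelli and C. Castro \cite{AC} approximate these controls by projecting (\ref{eq.wave}) on the first $N$ eigenfunctions of the Laplacian and applying the Hilbert Uniqueness Method to the projected system. Their main theorem states that the resulting controls converge in $L^2(\Sigma_0)$ whenever the adjoint system is observable in average. For a single wave equation the method goes back to C. Bardos, F. Bourquin and G. Lebeau \cite{BBL,Bo}. A version with interior controls was analyzed by G. Lebeau and M. Nodet \cite[Lemma 2]{LN}, through a uniform bound for the inverses of the truncated Gramians.

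The proof in \cite{AC} takes place in the space of adjoint data. It establishes one duality identity for the continuous system and another for the discrete one, and obtains the continuous minimizer from an energy estimate and the coercivity of a quadratic functional. It then compares the discrete and continuous minimizers by the Ritz--Galerkin error estimate, and finally returns to the controls.

Here we compare the discrete controls with each other. The ingredients are the following:
\begin{enumerate}
\item One identity for a scalar ordinary differential equation. It characterizes the discrete and the continuous controls at the same time (Lemma \ref{le.mom}).
\item Pythagoras' theorem. It shows that the discrete controls form a Cauchy sequence as soon as their weighted norms are bounded (Lemma \ref{le.key}). No estimate for the wave equation enters this step.
\end{enumerate}
Observability then supplies the bound and identifies the limit. In this way the existence of the continuous control and the convergence to it come from a single argument (Theorem \ref{th.main}). The same argument gives convergence without observability, for all data that admit a control of finite weighted norm (Theorem \ref{th.gen}). This is useful because observability fails for the string with $a(\sigma)=\sigma$ on an interval (Remark \ref{rem.fail}).

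The Hilbert space principle in the second item is classical. It goes back to the work of E. Schmidt \cite{Sc} on infinite linear systems, and condition (\ref{eq.K}) below is the moment condition of F. Riesz \cite{Ri}. The closest convergence result that we know is that of M. Z. Nashed and G. Wahba \cite{NW} for the moment discretization of integral equations; see also \cite{Kr} for moment theory in control. Working in the space of controls, rather than in that of adjoint data, is also the approach of \cite[Proposition 2.5]{BE} to the existence of averaged controls. Our contribution is the reduction of the whole theorem of \cite{AC} to this principle.

In section \ref{sec2} we characterize the controls by their moments. Sections \ref{sec3} and \ref{sec4} recall the observability inequality and the numerical method. The convergence is proved in section \ref{sec5}.

\section{Variational characterization of the controls}\label{sec2}

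Let $\{w_k\}_{k\ge1}$ be an orthonormal basis of $L^2(\Omega)$ with $-\Delta w_k=\lambda_k^2w_k$, $w_k|_\Gamma=0$ and $0<\lambda_1\le\lambda_2\le\dots$ Let $X^N$ be the span of $w_1,\dots,w_N$, and $P^N$ the spectral projection on $X^N$, which acts on pairs componentwise. We set
$$
V=H_0^1(\Omega)\times L^2(\Omega),\qquad V^N=X^N\times X^N,\qquad V^\infty=\bigcup_{N\ge1}V^N,
$$
with $\|(\phi^0,\phi^1)\|_V^2=\|\nabla\phi^0\|_{L^2}^2+\|\phi^1\|_{L^2}^2$. The subspace $V^\infty$ is dense in $V$. The spaces $V$ and $W$ are in duality through
\begin{equation}\label{eq.dual}
\left\langle(\phi^0,\phi^1),(u^0,u^1)\right\rangle=\langle u^1,\phi^0\rangle_{H^{-1},H^1_0}-\int_\Omega u^0\phi^1\,dx .
\end{equation}

For $\Phi\in V^\infty$, let $\phi=\sum_k\phi_k(t;\sigma)w_k(x)$ be the solution of the adjoint system
\begin{equation}\label{eq.adj}
\phi_{tt}-a(\sigma)\Delta\phi=0,\qquad \phi|_\Gamma=0,\qquad (\phi,\phi_t)(T)=\Phi .
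\end{equation}
The sum is finite, and $\phi_k''+a(\sigma)\lambda_k^2\phi_k=0$. With $\nu$ the exterior normal, we define
\begin{equation}\label{eq.BL}
B\Phi=\int_\Upsilon a(\sigma)\,\partial_\nu\phi\big|_{\Sigma_0}\,d\sigma,\qquad
L(\Phi)=\left\langle\int_\Upsilon(\phi,\phi_t)(0;\sigma)\,d\sigma,\;U^0\right\rangle-\langle\Phi,U_T\rangle .
\end{equation}

\begin{lem}\label{le.mom}
Let $f\in L^2(\Sigma_0)$. The solution of (\ref{eq.wave}) satisfies $\int_\Upsilon P^NU(T;\sigma)\,d\sigma=P^NU_T$ if and only if
\begin{equation}\label{eq.mom}
\int_{\Sigma_0}f\,B\Phi\;d\gamma\,dt=L(\Phi)\qquad\mbox{for all }\Phi\in V^N .
\end{equation}
In particular, $f$ is a control in average if and only if (\ref{eq.mom}) holds for every $N$.
\end{lem}

\begin{proof}
Let $u_k=\int_\Omega u\,w_k\,dx$. The weak form of (\ref{eq.wave}), tested with $\theta(t)w_k(x)$ for $\theta\in C_c^\infty(0,T)$, reads
\begin{equation}\label{eq.mode}
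u_k''+a(\sigma)\lambda_k^2u_k=-a(\sigma)\int_{\Gamma_0}f\,\partial_\nu w_k\,d\gamma .
\end{equation}
Hence $(u_k'\phi_k-u_k\phi_k')'=-a(\sigma)\phi_k\int_{\Gamma_0}f\,\partial_\nu w_k\,d\gamma$. For $\Phi\in V^N$, we integrate in time and add over $k\le N$ to get
\begin{equation}\label{eq.id}
\langle\Phi,U(T;\sigma)\rangle=\left\langle(\phi,\phi_t)(0;\sigma),U^0\right\rangle-\int_{\Sigma_0}f\,a(\sigma)\,\partial_\nu\phi\;d\gamma\,dt .
\end{equation}
Integration in $\sigma$ gives
$$
\left\langle\Phi,\;\int_\Upsilon U(T;\sigma)\,d\sigma-U_T\right\rangle=L(\Phi)-\int_{\Sigma_0}f\,B\Phi\;d\gamma\,dt,
$$
which proves the first assertion. The second follows because an element of $W$ is determined by its Fourier coefficients.
\end{proof}

\medskip

It remains to give a meaning to (\ref{eq.BL}) for all $\Phi\in V$. Since $U^0$ and $f$ are arbitrary in (\ref{eq.id}), estimate (\ref{eq.wp}) yields the usual direct inequality
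$$
\|(\phi,\phi_t)(0;\sigma)\|_V+\|a(\sigma)\partial_\nu\phi\|_{L^2(\Sigma_0)}\le C\|\Phi\|_V,\qquad \Phi\in V^\infty,\quad\sigma\in\Upsilon .
$$
The normal derivative of a finite energy solution is defined by continuity from this inequality. Thus (\ref{eq.BL}) defines continuous linear maps $B:V\to L^2(\Sigma_0)$ and $L:V\to\mathbb{R}$.

We now fix a bounded measurable weight $\eta(t)\ge0$. This includes the smooth cutoff used in \cite{AC}, as well as $\eta\equiv1$. Let $H=L^2(\Sigma_0;\eta(t)\,d\gamma\,dt)$. For $g\in H$ and $\Phi\in V$ we have
\begin{equation}\label{eq.H}
\|\eta g\|_{L^2(\Sigma_0)}^2\le\|\eta\|_{L^\infty}\|g\|_H^2,\qquad
\int_{\Sigma_0}\eta g\,B\Phi\;d\gamma\,dt=(g,B\Phi)_H .
\end{equation}
From now on we regard $B$ as a map into $H$. The functional of the Hilbert Uniqueness Method is
$$
J(\Phi)=\frac12\|B\Phi\|_H^2-L(\Phi),\qquad\Phi\in V,
$$
and the control associated with a minimizer $\hat\Phi$ is $\eta B\hat\Phi$.

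\begin{rem}
The product (\ref{eq.dual}) is the opposite of the one printed in \cite{AC}; our sign is the one for which (\ref{eq.id}) holds with the exterior normal. Reversing it changes $L$, and with it all the minimizers, into their opposites. The convergence statement is therefore the same with either sign.
\end{rem}

\section{The averaged observability inequality}\label{sec3}

\begin{defn}
System (\ref{eq.adj}) is \textbf{observable in average}, with weight $\eta$, if there is $C_1>0$ such that
\begin{equation}\label{eq.obs}
C_1\|\Phi\|_V^2\le\|B\Phi\|_H^2\qquad\mbox{for all }\Phi\in V .
\end{equation}
\end{defn}

In \cite{AC} the inequality is assumed without weight on an interval $(\varepsilon,T-\varepsilon)$, and $\eta$ is taken equal to $1$ there. That hypothesis implies (\ref{eq.obs}).

Most of our argument needs only the following condition on the given pair $U^0,U_T$: there is $K\ge0$ such that
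\begin{equation}\label{eq.K}
|L(\Phi)|\le K\|B\Phi\|_H\qquad\mbox{for all }\Phi\in V^\infty .
\end{equation}
Under (\ref{eq.obs}) it holds for all data, with $K=\|L\|/\sqrt{C_1}$.

\section{The discrete control problem}\label{sec4}

Let $h(\cdot,t)$ be the harmonic function in $\Omega$ with boundary values $f(\cdot,t)\chi_{\Gamma_0}$. The discrete system of \cite{AC} is
\begin{equation}\label{eq.disc}
u^N_{tt}-a(\sigma)\Delta u^N=-a(\sigma)\Delta P^Nh,\qquad u^N(t)\in X^N,\qquad (u^N,u^N_t)(0)=P^NU^0 .
\end{equation}
We call $f$ a \textbf{discrete control} of order $N$ if $\int_\Upsilon(u^N,u^N_t)(T;\sigma)\,d\sigma=P^NU_T$.

By Green's formula, $\lambda_k^2\int_\Omega hw_k\,dx=-\int_{\Gamma_0}f\,\partial_\nu w_k\,d\gamma$. So (\ref{eq.disc}) consists of the equations (\ref{eq.mode}) with $k\le N$, that is, $u^N=P^Nu$. By Lemma \ref{le.mom}, the discrete controls of order $N$ are exactly the solutions of (\ref{eq.mom}).

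The discrete functional $J^N$ is defined on $V^N$ by the same formula as $J$, with the data $P^NU^0,P^NU_T$. For $\Phi\in V^N$ the adjoint state stays in $X^N$, so projecting the data does not change $L(\Phi)$. Thus $J^N$ is the restriction of $J$ to $V^N$. The method computes $f^N=\eta B\hat\Phi^N$, where $\hat\Phi^N$ minimizes $J^N$.

\section{Convergence of the discrete controls}\label{sec5}

\begin{lem}\label{le.key}
Assume (\ref{eq.K}). For each $N$ there is a unique $g^N\in B(V^N)$ such that
\begin{equation}\label{eq.E}
(g^N,B\Phi)_H=L(\Phi)\qquad\mbox{for all }\Phi\in V^N .
\end{equation}
The minimizers of $J^N$ are the $\Phi\in V^N$ with $B\Phi=g^N$, and the sequence $g^N$ converges in $H$.
\end{lem}

\begin{proof}
By (\ref{eq.K}), $B\Phi\mapsto L(\Phi)$ is a well defined linear form of norm at most $K$ on the finite dimensional Euclidean space $B(V^N)$. Let $g^N$ be the vector that represents it. Then (\ref{eq.E}) holds, $\|g^N\|_H\le K$, and
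$$
2J^N(\Phi)=\|B\Phi-g^N\|_H^2-\|g^N\|_H^2,
$$
which identifies the minimizers.

If $M\ge N$, both $g^M$ and $g^N$ satisfy (\ref{eq.E}) on $V^N$. Their difference is then orthogonal to $B(V^N)$, and in particular to $g^N$. Therefore
\begin{equation}\label{eq.pyth}
\|g^M-g^N\|_H^2=\|g^M\|_H^2-\|g^N\|_H^2 .
\end{equation}
The numbers $\|g^N\|_H^2$ are thus nondecreasing and bounded, so they converge. By (\ref{eq.pyth}) again, $g^N$ is a Cauchy sequence.
\end{proof}

\medskip

We now obtain the theorem of Abdelli and Castro, together with the existence results on which its statement relies.

\begin{theorem}\label{th.main}
Assume that (\ref{eq.adj}) is observable in average with weight $\eta$, and let $U^0,U_T\in W$. Then $J^N$ and $J$ have unique minimizers $\hat\Phi^N$ and $\hat\Phi$. The function $f^N=\eta B\hat\Phi^N$ is a discrete control of order $N$, the function $f=\eta B\hat\Phi$ is a control in average, and
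$$
f^N\to f\quad\mbox{in }L^2(\Sigma_0).
$$
\end{theorem}

\begin{proof}
By (\ref{eq.obs}), condition (\ref{eq.K}) holds and $B$ is injective. Lemma \ref{le.key} gives a unique minimizer $\hat\Phi^N$, and $B\hat\Phi^N=g^N$ is a Cauchy sequence. By (\ref{eq.obs}) so is $\hat\Phi^N$; let $\hat\Phi\in V$ be its limit. Then $g^N\to B\hat\Phi$ in $H$, and $f^N\to\eta B\hat\Phi$ in $L^2(\Sigma_0)$ by (\ref{eq.H}).

Letting $N\to\infty$ in (\ref{eq.E}), we find
\begin{equation}\label{eq.lim}
(B\hat\Phi,B\Phi)_H=L(\Phi)
\end{equation}
for all $\Phi\in V^\infty$, and by continuity for all $\Phi\in V$. Hence $J(\hat\Phi+\Phi)=J(\hat\Phi)+\frac12\|B\Phi\|_H^2$, so $\hat\Phi$ is the only minimizer of $J$. Finally, (\ref{eq.E}) and (\ref{eq.lim}) are the conditions (\ref{eq.mom}) for $f^N$ and $f$, which are therefore controls.
\end{proof}

\begin{rem}
An error estimate comes as a by-product. By (\ref{eq.E}) and (\ref{eq.lim}), $g^N$ is the orthogonal projection of $B\hat\Phi$ on $B(V^N)$. Thus, under the hypotheses of Theorem \ref{th.main},
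$$
\|f-f^N\|_{L^2(\Sigma_0)}\le\|\eta\|_{L^\infty}^{1/2}\,\|B\|\;\|\hat\Phi-P^N\hat\Phi\|_V .
$$
\end{rem}

\begin{rem}
A further discretization in \cite{AC} restricts the controls to the ranges of orthogonal projections $Q_m$ of $L^2(\Gamma_0)$ that tend strongly to the identity. This replaces $B$ by $Q_mB$. Assume (\ref{eq.obs}) and fix $N$. Then (\ref{eq.E}) is a linear system of size $2N$ for $\hat\Phi^N$, with an invertible Gram matrix. By dominated convergence in time, $Q_mB\Phi\to B\Phi$ in $H$ for each $\Phi$, so the modified matrices converge to this one. They are therefore invertible for large $m$, and the corresponding controls converge to $f^N$ in $L^2(\Sigma_0)$. This is the perturbation argument of \cite{AC}, carried out on $V^N$.
\end{rem}

Lemma \ref{le.key} also applies when the system is not observable.

\begin{theorem}\label{th.gen}
Let $U^0,U_T\in W$. There is a control in average of the form $\eta g$, with $g\in H$, if and only if (\ref{eq.K}) holds. In that case the discrete controls $f^N=\eta g^N$ converge in $L^2(\Sigma_0)$ to $\eta g^\infty$, where $g^\infty$ is the unique such $g$ of minimal norm in $H$. Moreover,
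$$
\|g^\infty-g^N\|_H^2=\|g^\infty\|_H^2-\|g^N\|_H^2 .
$$
\end{theorem}

\begin{proof}
By Lemma \ref{le.mom}, $\eta g$ is a control in average if and only if $(g,B\Phi)_H=L(\Phi)$ for all $\Phi\in V^\infty$. This implies (\ref{eq.K}) with $K=\|g\|_H$. Conversely, under (\ref{eq.K}) the limit $g^\infty$ of Lemma \ref{le.key} satisfies these equations. If $g$ also satisfies them, then $g-g^\infty$ is orthogonal to every $g^N$, hence to $g^\infty$, and $\|g\|_H^2=\|g^\infty\|_H^2+\|g-g^\infty\|_H^2$. The convergence of $f^N$ follows from (\ref{eq.H}), and the last identity from (\ref{eq.pyth}) as $M\to\infty$.
\end{proof}

\begin{rem}\label{rem.fail}
Take $\Omega=(0,1)$, $\Gamma_0=\{1\}$ and $a(\sigma)=\sigma$ on $[\sigma_0,\sigma_1]$ with $0<\sigma_0<\sigma_1$, as in the first experiment of \cite{AC}. The data $\Phi_k=\left(\sqrt2\sin(k\pi x)/(k\pi),\,0\right)$ have norm $1$ in $V$, and
$$
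B\Phi_k(t)=(-1)^k\,2\sqrt2\int_{\sqrt{\sigma_0}}^{\sqrt{\sigma_1}}c^3\cos\big(k\pi c\,(T-t)\big)\,dc .
$$
These functions are uniformly bounded and tend to zero for each $t<T$, by the Riemann--Lebesgue lemma. Hence $\|B\Phi_k\|_H\to0$, and (\ref{eq.obs}) fails for every $T$ and $\eta$. This argument is the one used in \cite[Theorem 4.2]{BE} for the Schr\"odinger equation. Theorem \ref{th.gen} still applies to the data that satisfy (\ref{eq.K}); we do not attempt to describe those data.
\end{rem}

\section{Conclusions}

The spectral projection leaves the equation of each retained mode unchanged, so raising $N$ only adds moment conditions to the previous ones. The increments of the discrete controls are then orthogonal for the weighted norm, and a bound on this norm is enough for convergence. Averaged observability provides such a bound for all data, which gives the theorem of \cite{AC}. For a given pair of data, the existence of one control of finite weighted norm is already sufficient.

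\begin{thebibliography}{99}

\bibitem{AC} M. Abdelli and C. Castro, Numerical approximation of the averaged controllability for the wave equation with unknown velocity of propagation, ESAIM Control Optim. Calc. Var. 27 (2021), article 64; arXiv:2010.08746.

\bibitem{BE} J. A. B\'arcena-Petisco and F. Et-Tahri, Averaged controllability of the random Schr\"odinger equation with diffusivity following absolutely continuous distributions, arXiv:2503.04465 (2025).

\bibitem{BBL} C. Bardos, F. Bourquin and G. Lebeau, Calcul de d\'eriv\'ees normales et m\'ethode de Galerkin appliqu\'ee au probl\`eme de contr\^olabilit\'e exacte, C. R. Acad. Sci. Paris S\'er. I 313 (1991), 757--760.

\bibitem{Bo} F. Bourquin, Approximation theory for the problem of exact controllability of the wave equation with boundary control, in Second International Conference on Mathematical and Numerical Aspects of Wave Propagation, SIAM, Philadelphia, 1993, 103--112.

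\bibitem{Kr} W. Krabs, On Moment Theory and Controllability of One-Dimensional Vibrating Systems and Heating Processes, Lecture Notes in Control and Information Sciences 173, Springer, Berlin, 1992.

\bibitem{LLT} I. Lasiecka, J.-L. Lions and R. Triggiani, Nonhomogeneous boundary value problems for second order hyperbolic operators, J. Math. Pures Appl. 65 (1986), 149--192.

\bibitem{LaZ} M. Lazar and E. Zuazua, Averaged control and observation of parameter-depending wave equations, C. R. Math. Acad. Sci. Paris 352 (2014), 497--502.

\bibitem{LN} G. Lebeau and M. Nodet, Experimental study of the HUM control operator for linear waves, Experiment. Math. 19 (2010), 93--120; arXiv:0904.3509.

\bibitem{Li} J.-L. Lions, Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es, Tome 1, Masson, Paris, 1988.

\bibitem{LoZ} J. Loh\'eac and E. Zuazua, Averaged controllability of parameter dependent conservative semigroups, J. Differential Equations 262 (2017), 1540--1574.

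\bibitem{LuZ} Q. L\"u and E. Zuazua, Averaged controllability for random evolution partial differential equations, J. Math. Pures Appl. 105 (2016), 367--414.

\bibitem{NW} M. Z. Nashed and G. Wahba, Convergence rates of approximate least squares solutions of linear integral and operator equations of the first kind, Math. Comp. 28 (1974), 69--80.

\bibitem{Ri} F. Riesz, Untersuchungen \"uber Systeme integrierbarer Funktionen, Math. Ann. 69 (1910), 449--497.

\bibitem{Sc} E. Schmidt, \"Uber die Aufl\"osung linearer Gleichungen mit unendlich vielen Unbekannten, Rend. Circ. Mat. Palermo 25 (1908), 53--77.

\bibitem{Zu} E. Zuazua, Averaged control, Automatica 50 (2014), 3077--3087.

\end{thebibliography}

\end{document}
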